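\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\SK}{\mathcal{S}}

\begin{document}

\begin{frontmatter}

\title{Nonparametric seismic fragility curve estimation at the parametric rate under a known ground-motion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Seismic fragility curves are usually fitted with a lognormal model, because mechanical simulations are costly and nonparametric estimators converge slowly. The resulting confidence sets describe an approximation of the curve. We show that the true curve can be estimated at the parametric rate from binary outcomes, by rerunning each synthetic signal at adaptively chosen amplitudes. We assume that the conditional density of the shape of a signal given its intensity is known, and that the outcome switches at most $K$ times as the amplitude grows. Neither monotonicity nor smoothness is required. For a large number $n$ of simulations, the minimax quadratic risk is then of order $K\Lambda/n$, where $\Lambda$ is an explicit functional of the ground-motion model. The rate $1/n$ is unattainable if $\Lambda$ is infinite. By comparison, strategies that run each signal once have a worst-case risk at least of order $n^{-2/3}$. The construction rests on a branching algorithm which estimates a binary step function without bias, at finite mean cost and with finite variance. For Lipschitz curves, and when a uniform version of $\Lambda$ is finite, we also obtain finite-sample confidence bands of width $O(\sqrt{\log n/n})$. This order is optimal in general as soon as two switches are allowed.
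\end{abstract}

\end{frontmatter}

\section{Introduction}

A fragility curve gives the probability that a structure fails under an earthquake of given Intensity Measure (IM). Such curves have been used in probabilistic risk assessment since the work of Kennedy et al.~\cite{Kennedy}. When they are computed from a mechanical model, every observation costs a nonlinear dynamic analysis. It is therefore customary to fit only the two parameters of a lognormal curve, although the true curve can differ noticeably from every lognormal one~\cite{Mai}.

There are two ways to spend the simulations. The first is to run every signal once, as in cloud analysis, or in multiple stripes analysis with different records on each stripe. The second is Incremental Dynamic Analysis (IDA)~\cite{VC}, which runs the same signal at many amplitudes. IDA faces three objections. Scaled signals are not representative of their new intensity, which creates a bias~\cite{LB,Grigoriu}. The number of runs per signal makes IDA less efficient than stripes for lognormal fitting~\cite{Baker}. Finally, a structure may fail at one amplitude and survive a larger one. This ``structural resurrection''~\cite{VC} means that a failure threshold found by bisection does not determine the response.

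Gauchy, Feau and Garnier~\cite{GFG} avoid scaling. They draw signals from a stochastic ground-motion model, select the intensities by adaptive importance sampling, and prove a central limit theorem for the fitted parameters. Their confidence ellipsoids are asymptotic and concern the best lognormal approximation. The Bayesian sequential design of~\cite{VB} was later observed to reach the level of the model bias after few experiments. Beyond that level, a nonparametric method is needed, but with one binary outcome per signal such methods are slow. For example, estimating a distribution function within $\varepsilon$ in L\'evy distance takes at least of order $\varepsilon^{-3}$ adaptive threshold queries on fresh samples~\cite{PL} (see also~\cite{OGKG}).

The aim of this work is to obtain, for the true curve, the rate of convergence that~\cite{GFG} obtains for two parameters. To do so we return to scaling. We assume that the ground-motion model supplies the conditional density of the shape of a signal given its intensity, and that the outcome switches at most $K$ times along each amplitude sweep. Our strategy, Importance Sampling based IDA (IS-IDA), has the following properties.
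\begin{itemize}
\item If an explicit constant $\Lambda$ of the ground-motion model is finite, each signal yields an unbiased estimate of the whole curve for $O(K)$ runs on average, even with resurrection. The resulting risk $O(K\Lambda/n)$ is asymptotically minimax up to a universal factor. If $\Lambda=\infty$, no strategy has a worst-case risk $O(1/n)$ (Theorem~\ref{thm:main}).
\item Under the same condition, there are confidence sets of quadratic diameter $O(n^{-1/2})$ for the true curve, and the ordinary bootstrap is valid (Corollary~\ref{cor:ball}).
\item If a uniform version of $\Lambda$ is finite and the curve has a known Lipschitz bound, there are finite-sample confidence bands of width $O(\sqrt{\log n/n})$ (Theorem~\ref{thm:band}). The logarithm is necessary already when $K=2$ and the shape is independent of the intensity (Theorem~\ref{thm:log}).
\end{itemize}

Several ingredients come from earlier work. Importance sampling has been used to make selected ground motions consistent with the hazard~\cite{KC}. Computing a fragility curve is a parametric integration problem, for which multilevel Monte Carlo methods were developed in~\cite{HS}; the role of adaptivity for Sobolev integrands is studied in~\cite{Heinrich}. Our integrands are discontinuous. For them, pairs of runs at nearby intensities fall in the critical regime of the multilevel theory, where the standard risk bound is $(\log n)^2/n$~\cite{Giles}. For a monotone response, the logarithms are easily removed by truncating a bisection at random, in the manner of~\cite{McLeish,RG}. The main new ingredient is Lemma~\ref{lem:explore}, which removes them when the failure set may contain islands of unknown positions and lengths.

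Section~\ref{sec:frame} sets up the model and section~\ref{sec:algo} describes IS-IDA. Section~\ref{sec:results} states the main results, and section~\ref{sec:once} compares them with what single runs can achieve. The proofs are in the appendices.

\section{Nonparametric fragility curve estimation: a framework with reusable signals}
\label{sec:frame}

\subsection{General framework}

A signal is described by a pair $(x,u)$. The log-intensity $x$ belongs to an interval $\X$. The \emph{shape} $u$ collects everything that is unchanged by amplitude scaling, and belongs to a standard Borel space $\U$ equipped with a nonatomic probability measure $\nu$. Throughout the paper we make the following assumption.

\medskip\noindent\textbf{Ground-motion model.} For every $x\in\X$, the law of the shape given the intensity $x$ is $w(x,u)\nu(du)$, where $\nu$ and the measurable function $w:\X\times\U\to[0,\infty)$ are known.
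\medskip

A \emph{structure} is a measurable map $s:\X\times\U\to\{0,1\}$, with $s(x,u)=1$ for failure. Its fragility curve is
\begin{equation}\label{eq:mu}
\mu(x)=\int_\U s(x,u)\,w(x,u)\,\nu(du).
\end{equation}
Unweighted IDA with shapes drawn from $\nu$ estimates $\int s(x,u)\nu(du)$. The difference from \eqref{eq:mu} is its scaling bias.

Let $\kappa(u)$ be the number of switches, that is, the total variation, of $x\mapsto s(x,u)$. For an integer $K\ge1$, let $\SK_K$ be the set of structures such that $\kappa(u)\le K$ for all $u$. The set $\SK_1$ contains the \emph{monotone} structures, for which $s$ is nondecreasing in $x$. No regularity in $u$ is assumed, and the switches can be arbitrarily close to each other.

A \emph{call} to the mechanical code reveals $s(x,u)$ at one chosen pair. A \emph{strategy} chooses its calls sequentially, using the previous outcomes and independent randomness, and returns a function $\widehat\mu$. Only calls are counted. For a probability measure $q$ on $\X$, $\|\cdot\|_q$ is the norm of $L^2(q)$. As in~\cite{GFG}, the loss is $\|\widehat\mu-\mu\|_p^2$, where $p$ is a known probability density on $\X$, typically that of the log-intensity. The minimax risk is
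\[
\mathcal E_n(K)=\inf\ \sup_{s\in\SK_K}\E\|\widehat\mu-\mu\|_p^2 ,
\]
the infimum being over all strategies that make at most $n$ calls. The letter $C$ denotes universal constants.

\subsection{Ground-motion models with a random amplitude}

In modulated white-noise models such as~\cite{RDK}, a signal has the form $e^Ah(U)$. Here $e^A$ is an amplitude factor and $U\sim\nu$ contains the other random inputs. Suppose that $A$ has a known conditional density $g(\cdot\,|u)$ given $U=u$. The peak ground acceleration and the spectral accelerations are positively homogeneous, so the log-intensity is $A+m(U)$ with $m(u)=\log\mathrm{IM}(h(u))$. By Bayes' formula,
\[
w(x,u)=\frac{g(x-m(u)\,|\,u)}{\int g(x-m(u')\,|\,u')\,\nu(du')} .
\]
This expression does not involve the mechanical code. It is bounded if $g$ is bounded and the denominator is bounded away from zero on $\X$.

\section{Principles of the IS-IDA strategy}
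\label{sec:algo}

We describe the strategy for an arbitrary probability measure $q$ on $\X$. The choice $q=p$ serves for the quadratic risk, and discrete measures serve for the confidence bands.

\subsection{Choice of the instrumental distributions}

Define
\begin{equation}\label{eq:Lambda}
\rho(u)=\|w(\cdot,u)\|_q,\qquad \Lambda(q)=\Big(\int_\U\rho\,d\nu\Big)^2\in[1,\infty],
\end{equation}
and set $\Lambda=\Lambda(p)$ and $\Lambda^*=\sup_q\Lambda(q)$. The quantity $\log\Lambda$ is Sibson's information of order two between intensity and shape~\cite{Sibson}. If they are independent, then $w\equiv1$ and $\Lambda=\Lambda^*=1$. In general, Jensen's inequality gives
\[
\Lambda\le\Lambda^*\le\sup_x\int w(x,u)^2\nu(du)\le\sup w .
\]

Assume that $\Lambda(q)<\infty$. We draw the shape $U$ from $\rho\,d\nu/\sqrt{\Lambda(q)}$. Given $U=u$, we explore the intensities under the probability measure
\[
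q_u(dx)=w(x,u)^2q(dx)/\rho(u)^2 .
\]
Let $Q_u$ be its quantile function, and let
\begin{equation}\label{eq:sigma}
\sigma(t)=s(Q_u(t),u),\qquad 0<t<1 .
\end{equation}
This function has at most $\kappa(u)$ switches, and evaluating it costs one call.

For $\varphi\in L^2(0,1)$, put $\Pi_u\varphi(x)=\E[\varphi(\tau)\,|\,Q_u(\tau)=x]$, where $\tau$ is uniform on $(0,1)$. The linear map $\Pi_u$ is a contraction from $L^2(0,1)$ to $L^2(q_u)$, and $\Pi_u\sigma=s(\cdot,u)$. From an estimate $\widehat\sigma$ of $\sigma$ we form the random curve
\begin{equation}\label{eq:Y}
Y(x)=\frac12+\sqrt{\Lambda(q)}\,\frac{w(x,U)}{\rho(U)}\Big(\Pi_U\widehat\sigma(x)-\frac12\Big).
\end{equation}
The IS-IDA estimator $\widehat\mu_N$ is the average of $N$ independent copies of $Y$.

\subsection{Description of the exploration of one signal}

\subsubsection{Algorithm}

Fix an integer $R\ge1$ and divide $[0,1)$ into $R$ equal half-open intervals, called \emph{roots}. A \emph{cell} is a root or an interval obtained from a root by repeated division into four equal parts. In Algorithm~\ref{alg}, $\textsc{Explore}(I,c)$ estimates the error $(\sigma-c)\ind_I$ made by guessing the constant $c\in\{0,1\}$ on the cell $I$.

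\begin{algorithm}[!ht]
\caption{Branching exploration (every draw uses fresh randomness)}\label{alg}
\textbf{Main step.} In each root $I$, evaluate $\sigma$ at a uniform point and denote the value by $c_I$. Return
\[
\widehat\sigma=\sum_{I\text{ root}}\big[c_I\ind_I+\textsc{Explore}(I,c_I)\big].
\]
$\textsc{Explore}(I,c)$ returns the average of two independent trials. A trial is as follows.
\begin{enumerate}
\item Draw $t$ uniformly in $I$ and evaluate $\sigma(t)$. If $\sigma(t)=c$, return $0$.
\item Otherwise set $Z=0$ and, for $j=1,2,\dots$:
\begin{enumerate}
\item \emph{visit} the cell $J\ni t$ of length $4^{-j}|I|$;
\item add $4^j\big[(1-2c)\ind_J+\textsc{Explore}(J,1-c)\big]$ to $Z$;
\item draw $t'$ uniformly in $J$ and evaluate $\sigma(t')$; if $\sigma(t')\ne c$, return $Z$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:explore}
Let $\sigma:(0,1)\to\{0,1\}$ have $\kappa<\infty$ switches. Algorithm~\ref{alg} terminates almost surely and evaluates $\sigma$ at most $3R+12\kappa$ times on average. In $L^2(0,1)$,
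\[
\E\widehat\sigma=\sigma,\qquad \E\|\widehat\sigma-\sigma\|^2\le\frac{40\,\kappa}{3R}.
\]
\end{lemma}

The proof is in \ref{app:explore}. To see the idea, take $R=1$. An island of length $h$ on which the guess is wrong is hit with probability about $h$. Step 2(c) then stops the descent near the scale $h$, and the hit is spread over a cell of that length with a weight of about $1/h$. Its contribution to the variance is about $h\cdot h^{-2}\cdot h=1$, whatever $h$ is. The recursive steps correct the error made by spreading. Averaging two trials halves their variance, and their total cost stays finite because the cells shrink by a factor of at least four. The weights $4^j$ play the same role as in Knuth's random-path estimator for trees~\cite{Knuth}.

\subsubsection{The monotone case}
\label{sec:mono}

If $\sigma$ is known to be nondecreasing, a simpler procedure suffices. The $j$-th step of a bisection determines $\sigma$ on a new interval $J_j$ of length $2^{-j}$, and these intervals partition $(0,1)$ up to a null set. Continue after each step with probability $2^{-1/2}$, and set
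\[
\widehat\sigma=\frac12+\sum_{j\text{ performed}}2^{(j-1)/2}\Big(\sigma-\frac12\Big)\ind_{J_j}.
\]
This estimate is unbiased, its mean cost is $2+\sqrt2$, and $\E\|\widehat\sigma-\frac12\|^2=(2+\sqrt2)/8$. With $q=p$, the product of the risk of $\widehat\mu_N$ and its mean number of calls is therefore at most $(2+\sqrt2)^2\Lambda/8<1.46\,\Lambda$.

\section{Theoretical results}
\label{sec:results}

\subsection{Unbiasedness and minimax risk}

\begin{proposition}\label{prop:Y}
Assume that $\Lambda(q)<\infty$ and $\bar\kappa=\E\kappa(U)<\infty$, where $U$ has law $\rho\,d\nu/\sqrt{\Lambda(q)}$. With Algorithm~\ref{alg} and any $R\ge1$, the estimator $\widehat\mu_N$ uses at most $(3R+12\bar\kappa)N$ calls on average, and
\[
\E\widehat\mu_N=\mu\ \text{ in }L^2(q),\qquad
\E\|\widehat\mu_N-\mu\|_q^2\le\frac{\Lambda(q)}N\Big(\frac14+\frac{40\,\bar\kappa}{3R}\Big).
\]
\end{proposition}

The parametric rate thus requires no knowledge of the number of switches. When a bound $K$ is known, the choice $R=K$ gives the optimal dependence on $K$ and on the ground-motion model.

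\begin{theorem}\label{thm:main}
For every ground-motion model as in section~\ref{sec:frame} and every $K\ge1$,
\[
\mathcal E_n(K)\le C\,\frac{K\Lambda}{n}\quad\text{for all }n,
\qquad
\liminf_{n\to\infty}n\,\mathcal E_n(K)\ge\frac{(K+1)\Lambda}{16}.
\]
In particular, $\mathcal E_n(K)=O(1/n)$ if and only if $\Lambda<\infty$.
\end{theorem}

Both statements are proved in \ref{app:main}. The proof also shows that the condition $\Lambda<\infty$ remains necessary if only monotone structures are considered.

\subsection{Confidence sets for the quadratic norm}

\begin{corollary}\label{cor:ball}
Assume that $\Lambda<\infty$, take $q=p$ and let $\xi\in(0,1/2]$.
\begin{enumerate}
\item[(i)] Given $K$ and $n$, there is a strategy with at most $n$ calls that returns a subset of $L^2(p)$ of diameter at most $C\sqrt{K\Lambda\log(1/\xi)/n}$. For every $s\in\SK_K$, this set contains $\mu$ with probability at least $1-\xi$.
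\item[(ii)] Fix any structure with $\bar\kappa<\infty$ and any $R$. Then $\sqrt N(\widehat\mu_N-\mu)$ converges in law to a centered Gaussian element of $L^2(p)$. Let $\widehat r_N$ be the conditional $(1-\xi)$-quantile of $\|\widehat\mu_N^*-\widehat\mu_N\|_p$, where $\widehat\mu_N^*$ is the average of a bootstrap resample of the $N$ curves. If $Y$ is not almost surely constant, then $\Prob(\|\widehat\mu_N-\mu\|_p\le\widehat r_N)\to1-\xi$.
\end{enumerate}
\end{corollary}

The bootstrap is available because adaptivity is confined to each signal, so that the $N$ curves are independent and identically distributed.

The distance from $\mu$ to the lognormal family is a $1$-Lipschitz function of $\mu$. Part (i) therefore also gives a finite-sample confidence interval of length $O(n^{-1/2})$ for the bias of the lognormal model. The validity of this model can thus be assessed at the rate at which its parameters are estimated.

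\subsection{Confidence bands}

The bound of Proposition~\ref{prop:Y} holds for every $q$. We use this freedom by running IS-IDA in rounds, moving the mass of $q$ towards the intensities where the variance is still large. This is the multiplicative reweighting of boosting~\cite{FS}. The procedure and its analysis are in \ref{app:band}.

\begin{theorem}\label{thm:band}
Assume that $\Lambda^*<\infty$. Let $K\ge1$ and $\xi\in(0,1/2]$ be given.
\begin{enumerate}
\item[(i)] For any distinct $x_1,\dots,x_M\in\X$ and any $\varepsilon\in(0,1)$, there is a strategy with at most
\[
C\Big(\frac{K\Lambda^*}{\varepsilon^2}+\frac{M\sqrt{K\Lambda^*}}{\varepsilon}\Big)\log\frac M\xi
\]
calls such that $\Prob(\max_i|\widehat\mu(x_i)-\mu(x_i)|\le\varepsilon)\ge1-\xi$ for every $s\in\SK_K$.
\item[(ii)] Let $\X=[0,1]$ and let $L\ge1$ be given. For every $n\ge1$ there is a strategy with at most $n$ calls such that, for every $s\in\SK_K$ whose fragility curve is $L$-Lipschitz, with probability at least $1-\xi$,
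\[
\sup_{x\in\X}|\widehat\mu(x)-\mu(x)|\le C\sqrt{\frac{(K\Lambda^*+L\sqrt{K\Lambda^*})\log(n/\xi)}{n}} .
\]
\end{enumerate}
\end{theorem}

With independent stripes, Hoeffding's inequality gives the guarantee (i) for about $M\varepsilon^{-2}\log(M/\xi)$ calls. Here, up to $1/\varepsilon$ stripes can be certified at a cost that depends on their number only through the logarithm.

The rate in (ii) cannot be improved, even for increasing curves and in the absence of any scaling bias.

\begin{theorem}\label{thm:log}
Let $\X=[0,1]$ and $w\equiv1$. For $n$ large enough and every strategy with at most $n$ calls, there is a structure in $\SK_2$, with a nondecreasing and $1$-Lipschitz fragility curve, for which
\[
\Prob\Big(\sup_{x\in\X}|\widehat\mu(x)-\mu(x)|>\frac1{1600}\sqrt{\frac{\log n}{n}}\Big)\ge\frac9{10}.
\]
\end{theorem}

The proof is in \ref{app:log}.

\subsection{Discussion about the practical use of the results}

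The weights require a ground-motion model, and the curve that is estimated is the one defined by this model. The results do not justify scaling recorded accelerograms whose conditional law is unknown. The estimate need not take its values in $[0,1]$. Clipping it can only reduce the error, but destroys unbiasedness.

Apart from that of section~\ref{sec:mono}, our constants are large and have not been optimized. We report no numerical experiments, and we do not claim an advantage over a lognormal fit for budgets of about a hundred calls. The lower bounds use structures that are irregular in $u$, so they leave room for metamodels that exploit regularity in the shape.

\section{Performance of IS-IDA compared to strategies that run each signal once}
\label{sec:once}

The gain in rate comes from reusing the signals, and no adaptive choice of single runs can replace it. This is expressed by the following standard bound, a quadratic-loss analogue of the bound in~\cite{PL}. We check in \ref{app:once} that it persists when the strategy chooses the shapes.

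\begin{proposition}\label{prop:once}
There is a universal $c_0>0$ such that, for every ground-motion model and every strategy that makes at most $n$ calls and never uses the same shape twice,
\[
\sup_{s\text{ monotone}}\E\|\widehat\mu-\mu\|_p^2\ge c_0\,n^{-2/3}.
\]
\end{proposition}

This covers cloud analysis and the active learning scheme of~\cite{GFG} with fresh signals, whatever estimator is applied to their data. A root mean square error $\varepsilon$ on the true curve costs them at least of order $\varepsilon^{-3}$ calls in the worst case, against $O(K\Lambda\varepsilon^{-2})$ for IS-IDA.

\section{Conclusion}

Under a known ground-motion model and a bound on the number of switches, the whole fragility curve can be estimated at the parametric rate exactly when $\Lambda$ is finite. The dependence between shape and intensity then costs a factor $\Lambda$ in the minimax risk, and resurrection costs a factor $K$. Neither has to cause a bias. When $\Lambda^*$ is finite, Lipschitz curves also admit finite-sample confidence bands of width $O(\sqrt{\log n/n})$, and this order is optimal in general. The exact minimax constants and the case of vector-valued intensity measures are left open.

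\appendix

\section{Proof of Lemma~\ref{lem:explore}}
\label{app:explore}

All evaluation points have densities, so changing $\sigma$ at finitely many points has almost surely no effect. We may thus assume that $\sigma$ is a right-continuous step function on $[0,1)$ with at most $\kappa$ jumps. Let $\kappa(I)$ be the number of jumps in the interior of a cell $I$.

Call $(I,c)$ \emph{admissible} if $\sigma$ takes the value $c$ somewhere in $I$. The algorithm only explores admissible pairs. If $(I,c)$ is admissible and $\kappa(I)=0$, then $\sigma=c$ on $I$.

\medskip\noindent\emph{Step 1: visiting probabilities.} Fix an admissible $(I,c)$. For cells $J\subset I$ let $a_J=|J\cap\{\sigma\ne c\}|/|J|$. For $J\subsetneq I$ let
\[
P_J=a_J\prod_{J\subsetneq J'\subsetneq I}(1-a_{J'}).
\]
All sums below are over cells $J\subsetneq I$. A trial visits $J$ if and only if $t\in J$, $\sigma(t)\neq c$, and step 2(c) did not stop the loop at a larger cell. Hence
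\begin{equation}\label{eq:visit}
\Prob(J\text{ is visited})=\frac{|J|}{|I|}P_J .
\end{equation}
For $z\in I$, telescoping gives
\begin{equation}\label{eq:stick}
\sum_{J\ni z}P_J=1-\prod_{J\ni z}(1-a_J)\le1 .
\end{equation}
If $\sigma(z)\ne c$ and $z$ is not a jump, then $a_J=1$ for all small cells $J\ni z$, so equality holds in \eqref{eq:stick}. For the same reason, the loop of step 2 is almost surely finite. Integrating \eqref{eq:stick} over $I$, and summing it over the jumps, we get
\begin{equation}\label{eq:sums}
\sum_JP_J|J|\le|I|,\qquad\sum_JP_J\,\kappa(J)\le\kappa(I).
\end{equation}
We also have
\begin{equation}\label{eq:count}
\sum_JP_J\le8\kappa(I).
\end{equation}
Indeed, if $\kappa(I)=0$, all the terms vanish. Otherwise, the four children of $I$ contribute $4a_I\le4\kappa(I)$. The four children of a cell $J'\subsetneq I$ contribute $4(1-a_{J'})P_{J'}$. This is zero unless $0<a_{J'}<1$, in which case $\kappa(J')\ge1$. It is thus at most $4P_{J'}\kappa(J')$, and \eqref{eq:sums} gives \eqref{eq:count}.

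\medskip\noindent\emph{Step 2: truncated recursion.} Let $Z_0(I,c)=(\sigma-c)\ind_I$, at no cost. Let $Z_{k+1}(I,c)$ be the output of $\textsc{Explore}(I,c)$ when its recursive steps are replaced by independent copies of $Z_k(J,1-c)$. We show by induction that, for all admissible pairs,
\begin{gather}
\E Z_k(I,c)=(\sigma-c)\ind_I,\qquad \E\|Z_k(I,c)-(\sigma-c)\ind_I\|^2\le\tfrac{40}3|I|\kappa(I),\label{eq:ind1}\\
\E[\text{number of evaluations}]\le2+12\kappa(I).\label{eq:ind2}
\end{gather}
This is clear for $k=0$. Assume it for $k$ and consider one trial of $Z_{k+1}(I,c)$. Since $(1-2c)+(\sigma-(1-c))=\sigma-c$, the trial returns $D+D'$, where
\begin{align*}
D&=\sum_{J\text{ visited}}\frac{|I|}{|J|}(\sigma-c)\ind_J,\\
D'&=\sum_{J\text{ visited}}\frac{|I|}{|J|}\big(Z_k(J,1-c)-\E Z_k(J,1-c)\big).
\end{align*}
By \eqref{eq:visit} and the equality case of \eqref{eq:stick},
\[
\E D=(\sigma-c)\sum_JP_J\ind_J=(\sigma-c)\ind_I\quad\text{almost everywhere}.
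\]
The visited cells are nested. If there are $d$ of them, then
\[
\|D\|^2\le|I|\sum_{j,j'=1}^d4^{\min(j,j')}\le\frac53|I|\sum_{j=1}^d4^j=\frac53|I|\sum_{J\text{ visited}}\frac{|I|}{|J|}.
\]
By \eqref{eq:visit} and \eqref{eq:count}, $\E\|D\|^2\le\frac{40}3|I|\kappa(I)$.

Given the visited cells, the terms of $D'$ are independent and centered. So $D'$ is uncorrelated with $D$, and by \eqref{eq:sums},
\[
\E\|D'\|^2\le\sum_J\frac{|J|}{|I|}P_J\,\frac{|I|^2}{|J|^2}\,\frac{40}3|J|\kappa(J)\le\frac{40}3|I|\kappa(I).
\]
One trial is therefore unbiased, with variance at most $\frac{80}3|I|\kappa(I)$. Averaging two trials gives \eqref{eq:ind1}.

If $\kappa(I)=0$, there are exactly two evaluations. Otherwise, by \eqref{eq:sums} and $|J|\le|I|/4$, their mean number is at most
\[
2\Big(1+\sum_J\frac{|J|}{|I|}P_J\big(3+12\kappa(J)\big)\Big)\le2+6+6\kappa(I)\le2+12\kappa(I).
\]
This proves \eqref{eq:ind2}.

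\medskip\noindent\emph{Step 3: removing the truncation.} The visited cells do not depend on the results of the recursive steps. We can therefore realize $Z_k$ from the first $k$ generations of the full recursion. By monotone convergence, \eqref{eq:ind2} holds for the full recursion. Every instance of \textsc{Explore} makes at least two evaluations, so there are almost surely finitely many instances, and $Z_k$ equals the output for $k$ large.

Fatou's lemma transfers the variance bound to the output. The sequence $(Z_k)$ has bounded second moments and is thus uniformly integrable, which transfers the mean. The lemma follows by conditioning on the $c_I$ and summing over the roots, which are disjoint and have length $1/R$. \qed

\section{Proofs of Proposition~\ref{prop:Y}, Theorem~\ref{thm:main} and Corollary~\ref{cor:ball}}
\label{app:main}

\noindent\emph{Proof of Proposition~\ref{prop:Y}.} By Lemma~\ref{lem:explore},
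\[
\bar Y:=\E[Y|U]=\frac12+\sqrt{\Lambda(q)}\,\frac{w(\cdot,U)}{\rho(U)}\Big(s(\cdot,U)-\frac12\Big).
\]
On the set where $\rho=0$, the function $w$ vanishes $q\otimes\nu$-almost everywhere. Since $\int w(x,u)\nu(du)=1$, we obtain $\E\bar Y=\mu$ in $L^2(q)$. By the definition of $q_u$, the contraction property of $\Pi_u$ and Lemma~\ref{lem:explore},
\begin{equation}\label{eq:cond}
\Big\|\bar Y-\frac12\Big\|_q^2=\frac{\Lambda(q)}4,\qquad
\E\big[\|Y-\bar Y\|_q^2\,\big|\,U\big]\le\Lambda(q)\,\frac{40\,\kappa(U)}{3R}.
\end{equation}
The variance of $Y$ is at most the sum of the expectations of these two quantities. The bound on the cost is that of the lemma. \qed

\medskip\noindent\emph{Upper bound in Theorem~\ref{thm:main}.} Assume that $\Lambda<\infty$ and take $q=p$, $R=K$. Then $\widehat\mu_N$ has risk at most $14\Lambda/N$ and mean cost at most $15KN$. It remains to enforce the budget, which may be any real number $n>0$.

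Make independent attempts $i=1,2,\dots$, and return the result of the first one that is completed. Attempt $i$ computes $\widehat\mu_{N_i}$ with $N_i=\lfloor n2^{-i}/(60K)\rfloor$, and is abandoned if it needs more than $n2^{-i}$ calls. If $N_i=0$, it returns the constant $1/2$.

The total number of calls is at most $n$. By Markov's inequality, an attempt is abandoned with probability at most $1/4$. If run to completion, attempt $i$ has risk at most $1680\,K\Lambda2^i/n$, including when $N_i=0$. The final risk is therefore at most
\[
\sum_{i\ge1}4^{1-i}\cdot\frac{1680\,K\Lambda2^i}{n}=\frac{6720\,K\Lambda}{n}.
\]

\medskip\noindent\emph{Lower bound in Theorem~\ref{thm:main}.} We use the classical method of independent random bits. A standard Borel space with a nonatomic probability measure is isomorphic to the unit interval with Lebesgue measure~\cite[Theorem 17.41]{Kechris}. In all the lower bounds we therefore take $\U=[0,1)$ and $\nu(du)=du$. For an interval $A\subset\U$, put
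\[
W_A(x)=\int_Aw(x,u)\,du\in[0,1].
\]

Fix $0<\lambda<\sqrt\Lambda$, and let $A_l(u)$ be the dyadic interval of length $2^{-l}$ that contains $u$. By Lebesgue's differentiation theorem and Fubini's theorem, $2^lW_{A_l(u)}(x)\to w(x,u)$ almost everywhere. Fatou's lemma, applied in $x$ and then in $u$, gives
\[
\liminf_{l\to\infty}\ \sum_{A\text{ dyadic},\,|A|=2^{-l}}\|W_A\|_p\ge\sqrt\Lambda .
\]
So there is a partition of $\U$ into $D_0$ intervals, independent of $n$, for which $\sum_A\|W_A\|_p\ge\lambda$.

Let $a=\lambda(K+1)/(2n)$. The map $t\mapsto\|W_{[t_0,t)}\|_p$ is continuous and nondecreasing. We can thus cut each of the $D_0$ intervals into consecutive \emph{pieces} $A$ with $\|W_A\|_p=a$, followed by a remainder of norm less than $a$. The number $D$ of pieces is finite, since $\sum_A\|W_A\|_p^2\le1$. By the triangle inequality, $D\ge\lambda/a-D_0$.

For each piece $A$, divide $\X$ into $K+1$ intervals $B$ with $\|W_A\ind_B\|_p^2=a^2/(K+1)$, which is possible because $p$ is a density. Let $s$ be equal to an independent fair bit $\zeta_{A,B}$ on each rectangle $B\times A$, and to $0$ on the remainders. Then $s\in\SK_K$ and
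\[
\mu=\sum_{A,B}\zeta_{A,B}\,W_A\ind_B .
\]
A call reveals at most one bit. Given the calls, their outcomes and the randomness of the strategy, the other bits are still independent and fair. Each of them adds $a^2/(4(K+1))$ to the conditional variance of $\mu$ in $L^2(p)$. Consequently,
\[
\mathcal E_n(K)\ge\frac{a^2\,(D(K+1)-n)}{4(K+1)}\ge\frac{\lambda^2(K+1)}{16n^2}\big(n-D_0(K+1)\big).
\]
Let $n\to\infty$ and then $\lambda\to\sqrt\Lambda$. The same argument with $K=0$ uses only monotone structures. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{cor:ball}.} For (i) we use the usual majority argument (see e.g.~\cite{HsuS}). Compute $b=\lceil8\log(1/\xi)\rceil$ independent estimates as above, each with the budget $n/b$. Let $r^2=4\cdot6720\,K\Lambda b/n$. Each estimate is within $r$ of $\mu$ with probability at least $3/4$.

Return the set of functions that are within $r$ of more than half of the estimates. Two such functions are within $r$ of a common estimate, so the diameter is at most $2r$. By Hoeffding's inequality, the set contains $\mu$ with probability at least $1-e^{-b/8}\ge1-\xi$.

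For (ii), the curves are independent and identically distributed in a separable Hilbert space, and have a finite second moment. The central limit theorem therefore holds. By the theorem of Gin\'e and Zinn~\cite{GZ}, these two properties imply that, almost surely, $\sqrt N(\widehat\mu_N^*-\widehat\mu_N)$ converges conditionally in law to the same Gaussian element. The norm of a nonzero centered Gaussian element has a continuous distribution function, strictly increasing on $(0,\infty)$. The convergence of the quantile and of the coverage follows. \qed

\section{Proof of Theorem~\ref{thm:band}}
\label{app:band}

\noindent\emph{Pointwise variances.} Set
\[
r=\Big\lceil\frac{\varepsilon M}{\sqrt{K\Lambda^*}}\Big\rceil,\qquad R=Kr,\qquad m=\Big\lceil\frac Mr\Big\rceil,
\]
\[
N=\Big\lceil\frac{32\cdot1728\,\Lambda^*}{\varepsilon^2}\Big\rceil,\qquad T=\Big\lceil128\log\frac M\xi\Big\rceil .
\]
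Note that $1\le r\le M$. Let $q$ be a probability measure on $\{x_1,\dots,x_M\}$ with masses $q_i\ge1/(2M)$. For the corresponding curve $Y$, we have $\E Y(x_i)=\mu(x_i)$ for every $i$. Define
\[
b_i=\E\big(\bar Y(x_i)-\tfrac12\big)^2,\qquad v_i(u)=\E\big[(Y(x_i)-\bar Y(x_i))^2\,\big|\,U=u\big].
\]
The variance of $Y(x_i)$ is at most $V_i:=b_i+\E v_i(U)$.

The number $b_i$ does not depend on the structure, because $(s-\frac12)^2=\frac14$. The number $v_i(u)$ is known after the $M$ calls $s(x_1,u),\dots,s(x_M,u)$, since they determine the function \eqref{eq:sigma}. By \eqref{eq:cond},
\begin{equation}\label{eq:vi}
\sum_iq_i\big(b_i+v_i(u)\big)\le14\Lambda^*,\qquad 0\le v_i(u)\le\frac{40\Lambda^*}{3rq_i}\le27\Lambda^*m .
\end{equation}

\medskip\noindent\emph{The procedure.} Start with weights $\omega_i=1$, and repeat the following round $T$ times with fresh randomness.
\begin{enumerate}
\item Put $\pi_i=\omega_i/\sum_j\omega_j$ and $q_i=\pi_i/2+1/(2M)$.
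\item Draw $m$ shapes $U_1,\dots,U_m$ from $\rho\,d\nu/\sqrt{\Lambda(q)}$ and run each of them at all $M$ intensities. Compute $\widehat V_i=b_i+m^{-1}\sum_lv_i(U_l)$.
\item \emph{Accept} the indices $i$ with $\widehat V_i\le56\Lambda^*$, and halve their weights.
\item Independently, compute $\widehat\mu_N$ for the measure $q$ of step 1. If this needs more than $480RN$ calls, abandon it and use the constant $1/2$ as the estimate of the round.
\end{enumerate}
Finally, let $\widehat\mu(x_i)$ be a median of the estimates at $x_i$ over the rounds in which $i$ was accepted.

One round costs at most
\[
mM+480RN\le\frac{2M^2}r+C\frac{Kr\Lambda^*}{\varepsilon^2}
\le C\Big(\frac{K\Lambda^*}{\varepsilon^2}+\frac{M\sqrt{K\Lambda^*}}\varepsilon\Big)
\]
calls, which gives the stated budget.

\medskip\noindent\emph{Every index is accepted often.} By \eqref{eq:vi} and $\pi_i\le2q_i$, we have $\sum_i\pi_i\widehat V_i\le28\Lambda^*$. The accepted indices thus have $\pi$-mass at least $1/2$, and each round multiplies the total weight by at most $3/4$. If $i$ is accepted $T_i$ times, then $2^{-T_i}\le M(3/4)^T$. Hence
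\begin{equation}\label{eq:often}
T_i\ge T\log_2(4/3)-\log_2M\ge T/4 .
\end{equation}

\medskip\noindent\emph{Few rounds are misleading.} Call a round \emph{bad for $i$} if $i$ is accepted and the estimate of the round at $x_i$ is wrong by more than $\varepsilon$. Condition on the previous rounds, which fixes $q$ and $V_i$.

If $V_i>1728\Lambda^*$, acceptance requires $\widehat V_i\le V_i/2$. Now $\widehat V_i$ has mean $V_i$ and, by \eqref{eq:vi}, variance at most $27\Lambda^*V_i$. By Chebyshev's inequality, acceptance has probability at most $108\Lambda^*/V_i\le1/16$.

If $V_i\le1728\Lambda^*$, then $|\widehat\mu_N(x_i)-\mu(x_i)|>\varepsilon$ with probability at most $V_i/(N\varepsilon^2)\le1/32$. The mean cost of $\widehat\mu_N$ is at most $15RN$, so step 4 is abandoned with probability at most $1/32$.

In both cases, the round is bad for $i$ with conditional probability at most $1/16$. The number of such rounds is therefore stochastically dominated by a binomial variable with parameters $T$ and $1/16$. By Hoeffding's inequality, it reaches $T/8$ with probability at most $e^{-T/128}\le\xi/M$.

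With probability at least $1-\xi$, this happens for no index. By \eqref{eq:often}, more than half of the accepted estimates at each $x_i$ are then within $\varepsilon$ of $\mu(x_i)$, and so is their median. This proves (i).

\medskip\noindent\emph{Proof of (ii).} Let $H=K\Lambda^*+L\sqrt{K\Lambda^*}$ and $\varepsilon^2=C_1H\log(n/\xi)/n$, where $C_1\ge2$ is a universal constant. If $\varepsilon\ge1$, return $1/2$.

Otherwise, apply (i) to the midpoints of $M=\lceil L/\varepsilon\rceil$ equal intervals, and extend the estimate as a constant on each interval. The uniform error is at most $3\varepsilon/2$ with probability at least $1-\xi$. In this case $L\le n$ and $\varepsilon\ge n^{-1/2}$, so $M\le2L/\varepsilon\le2n^{3/2}$ and $\log(M/\xi)\le3\log(n/\xi)$. The number of calls is at most $CH\varepsilon^{-2}\log(n/\xi)=Cn/C_1$, which is at most $n$ if $C_1$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:log}}
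\label{app:log}

\noindent\emph{A random structure.} Put
\[
B=\lceil n^{1/4}\rceil,\qquad\vartheta=\frac1{100B},\qquad\delta=\frac1{400}\sqrt{\frac{\log n}n},
\]
and take $n$ so large that $\delta\le\vartheta/2$. Divide $\X$ into $B$ equal windows with centers $z_1,\dots,z_B$. Draw independent fair signs $\eta_b$ and set $\vartheta_b=\vartheta+\eta_b\delta$.

For $u<1/2$, let $s(x,u)=\ind\{x\ge2u\}$. Divide $[1/2,1)$ into $G$ equal intervals, indexed by $l$. Given the signs, draw independent Bernoulli variables $\zeta_{l,b}$ with means $\vartheta_b$. Let $b(l)$ be the first $b$ such that $\zeta_{l,b}=1$, if there is one. For a shape $u$ at relative position $t\in[0,1)$ in the $l$-th interval, set
\[
s(x,u)=\ind\{|x-z_{b(l)}|<t/(2B)\},
\]
and set $s(x,u)=0$ if $b(l)$ does not exist. Then $s\in\SK_2$ and
\[
\mu(x)=\frac x2+\frac12\sum_bf_b\,\big(1-2B|x-z_b|\big)_+ ,
\]
where $f_b$ is the fraction of indices $l$ with $b(l)=b$.

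Given the signs, $f_b$ has mean $\vartheta_b\prod_{b'<b}(1-\vartheta_{b'})$. Let $\gamma_b=(1-\vartheta)^{b-1}\ge0.99$. The product differs from $\gamma_b$ by at most $B\delta$, so the mean differs from $\vartheta_b\gamma_b$ by at most $2\vartheta B\delta=\delta/50$. By the law of large numbers, we can choose $G$ so that the event
\[
\Omega=\{|f_b-\vartheta_b\gamma_b|\le\delta/25\ \text{ for all }b\}
\]
has probability at least $1-1/n$.

On $\Omega$ we have $f_b\le2\vartheta$, so the slopes of $\mu$ lie in $[0.48,0.52]$ and the structure belongs to the required class. Also $\eta_b(f_b-\vartheta\gamma_b)\ge0.95\,\delta$. Define $\widehat\eta_b$ as the sign of $2\widehat\mu(z_b)-z_b-\vartheta\gamma_b$. Then
\begin{equation}\label{eq:decode}
\Omega\cap\big\{\sup_x|\widehat\mu(x)-\mu(x)|\le\delta/4\big\}\subset\{\widehat\eta=\eta\}.
\end{equation}

\medskip\noindent\emph{Revealing more information.} When a call is made in window $b$ with a shape of the $l$-th interval, reveal $\zeta_{l,b}$. If it equals $1$, reveal the whole row $(\zeta_{l,b'})_{b'}$ as well. These bits determine the outcome of the call. Calls with $u<1/2$ carry no information.

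A new bit equals $1$ with conditional probability at most $2\vartheta$. The mean number of additional bits is thus at most $2\vartheta Bn=n/50$. With probability at least $0.98$, at most $2n$ bits are revealed in total. On this event, at least $B/2$ windows have at most $4n/B$ revealed bits each.

The likelihood of the revealed bits factorizes over the windows. Let $\ell_b$ be the log-likelihood ratio of $\eta_b=1$ against $\eta_b=-1$. Given the revealed bits and the randomness of the strategy, the signs are independent, and the more likely value of $\eta_b$ has probability $(1+e^{-|\ell_b|})^{-1}$. Therefore
\begin{equation}\label{eq:post}
\Prob(\widehat\eta=\eta)\le\E\exp\Big(-\frac12\sum_be^{-|\ell_b|}\Big).
\end{equation}

\medskip\noindent\emph{The likelihood ratios are small.} Given the signs, the bits of window $b$ can be generated, in the order in which they are revealed, from a sequence of independent Bernoulli variables with mean $\vartheta_b$. Thus $\ell_b$ is the position of a random walk at a random time.

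An increment has absolute value at most $4\delta/\vartheta$ for a bit equal to $1$, and at most $4\delta$ for a bit equal to $0$. Its second moment is at most $48\delta^2/\vartheta$. The absolute value of its mean is a Kullback--Leibler divergence, which the chi-square divergence bounds by $16\delta^2/\vartheta$.

Over $4n/B$ steps, the drift is therefore at most $0.04\log n$ and the variance is at most $0.12\log n$. By Kolmogorov's inequality, the walk leaves $[-\frac18\log n,\frac18\log n]$ during these steps with probability $O(1/\log n)$. By Markov's inequality, with probability $1-o(1)$ this happens for at most $B/4$ windows.

With probability at least $0.98-o(1)$, at least $B/4$ windows thus satisfy $|\ell_b|\le\frac18\log n$, and the sum in \eqref{eq:post} is at least $n^{1/8}/4$. Hence $\Prob(\widehat\eta=\eta)\le0.02+o(1)$, uniformly over strategies. By \eqref{eq:decode}, for large $n$ the conditional probability given $\Omega$ of a uniform error at most $\delta/4$ is less than $1/10$. The same holds for at least one structure realized in $\Omega$. \qed

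\section{Proof of Proposition~\ref{prop:once}}
\label{app:once}

We may assume that $\widehat\mu$ takes its values in $[0,1]$. Let $F_p$ be the distribution function of $p$. Divide $[1/4,3/4]$ into $B=\lceil n^{1/3}\rceil$ equal windows, and let $g_b(y)$ be the distance from $y$ to the complement of window $b$. For $\eta\in\{-1,1\}^B$, the function $F_\eta(y)=y+\sum_b\eta_bg_b(y)$ is a distribution function on $[0,1]$. We have $0\le g_b\le1/(4B)$ and $\|g_b\circ F_p\|_p^2=1/(96B^3)$.

Consider first the model in which a call at intensity $x$ returns a fresh Bernoulli variable with mean $F_\eta(F_p(x))$. Flipping $\eta_b$ affects only the calls with $F_p(x)$ in window $b$. There, both means lie in $[1/4,3/4]$, so the Kullback--Leibler divergence is at most $4/(3B^2)$ per call.

By the chain rule, the divergence between the laws of the data, averaged over $b$, is at most $4n/(3B^3)\le4/3$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{2/3}<1$. Assouad's argument~\cite[Section 2.7]{Tsybakov}, which sums the two-point testing bounds over the windows, now shows that the risk for estimating $F_\eta\circ F_p$, averaged over $\eta$, is at least a universal constant times $B^{-2}$. It is thus at least $c_0n^{-2/3}$.

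Next, divide $\U=[0,1)$ into $2^l$ dyadic intervals $A$. Draw independent variables $y_A$ with distribution function $F_\eta$, and set $s(x,u)=\ind\{y_A\le F_p(x)\}$ for $u\in A$. This structure is monotone. By dominated convergence,
\[
\E\|\mu-F_\eta\circ F_p\|_p^2\le\int_\X\sum_AW_A(x)^2\,p(x)\,dx\xrightarrow[l\to\infty]{}0 .
\]

Once its own randomness is fixed, the strategy can use only finitely many shapes over all sequences of outcomes. For $l$ large, these shapes lie in distinct dyadic intervals. As no shape is used twice, the joint law of this randomness and of the outcomes converges in total variation to that of the first model. The loss is bounded, so the average risks converge as well, and the lower bound carries over. \qed

\end{document}
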